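# A Short Proof of the Synchronization Condition for Special Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler, Chertkov, and Bullo proposed a linear test for the existence of a stable, phase-cohesive state in a network of coupled oscillators. They proved it exact for trees, cut-set inducing frequencies, and symmetric cycles. They proved it sufficient, and necessary in the worst case, for uniformly weighted complete graphs and cycles of length three or four. They also treated the limit of small frequencies and one-connected combinations of these cases. We give a short, self-contained proof of this theorem. Its two difficult cases, complete graphs and short cycles, follow from one concavity inequality at the edge with the largest phase difference. The argument covers every graph with no cycle longer than four. For any cohesiveness angle strictly between $0$ and $\pi/2$, these are exactly the graphs on which the test is sufficient for all weights and frequencies. Two side assertions of the original paper, on uniqueness and on an edgewise limit, are false as printed, and we prove corrected versions.

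---

Coupled oscillators lock their frequencies when the coupling is strong enough to compensate for their differences. A standard description uses a connected graph $G(\mathcal V,\mathcal E,A)$ on $n\ge2$ nodes, with weights $a_{ij}=a_{ji}$ that are positive on edges and zero elsewhere, and the dynamics

$$
M_i\ddot\theta_i+D_i\dot\theta_i=\omega_i-\sum_{j}a_{ij}\sin(\theta_i-\theta_j),\qquad i\in\mathcal V. \tag{1}
$$

Here $D_i>0$ and $M_i\ge0$, so first-order and second-order oscillators may be mixed. Special cases are the Kuramoto model [2] and the structure-preserving power network model [3]. After passing to a rotating frame, we may assume $\sum_i\omega_i=0$.

The main theorem of Dörfler, Chertkov, and Bullo [1], which they call their *analytical result*, lists networks for which one linear solve certifies synchronization of (1). This article gives a simpler proof of that theorem.

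## Review of Existing Proofs

The proof in [1] rewrites the equilibrium equations as a flow problem with one nonlinear constraint per cycle. Trees, which already appear in [4], and the other exact cases then have explicit solutions. The real work lies in two cases:

- For complete graphs, [1] imports the critical coupling theorem of [5], which is proved with a nonsmooth Lyapunov function.
- For short cycles, [1] derives a scalar feasibility criterion and checks it by sign patterns, separately for three and four nodes.

Stability of the mixed-order dynamics is also imported from [5].

Later work has mostly addressed general graphs. Cutset projections [6] give sufficient tests, which are more conservative on complete graphs. Convex flow formulations [7–10] give exact tests in the form of optimization problems, along with error bounds for the linear approximation. These recover the case of trees. We know of no proof of the whole theorem other than the original one.

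Our tools have the following origins. Solving a monotone network by convex minimization goes back to Duffin [11], and our reachability step is a standard circulation argument in the manner of Minty [12]. The linear extension of the sine is used in [13], and a related extension in [9]. Comparing the two extreme oscillators of a complete graph is the static form of the argument in [5]. Cut-set balance is classical; see [14]. The explicit solutions and the long-cycle example come from [1]. Our contribution is the short-path estimate (7), which settles both difficult cases together.

## The Synchronization Condition

Let $L$ be the Laplacian of $G$, let $L^\dagger$ be its pseudoinverse, and write $\|x\|_{\mathcal E,\infty}=\max_{\{i,j\}\in\mathcal E}|x_i-x_j|$. For $\gamma\in[0,\pi/2)$, call the network *$\gamma$-synchronizing* if (1) has an equilibrium that is locally exponentially stable modulo rotation and whose phases are at most $\gamma$ apart across each edge. The test of [1] is the following.

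> **Sync condition:**
> $$\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma. \tag{2}$$

As in the formal statements of [1], there are two kinds of sharpness.

**Exactness:** Condition (2) is *exact* if it holds precisely when the network is $\gamma$-synchronizing.

**Tightness:** Condition (2) is *tight* if it is sufficient and has the following worst-case converse. For every compact interval $\Omega$, if all $\omega\in L\Omega^n$ give $\gamma$-synchronizing networks, then all of them satisfy (2). On a complete graph with weights $K$, this family consists of the frequency vectors with entries in $nK\Omega$, centered to have mean zero.

## Analytical Results

> **Analytical result:** Condition (2) is exact for acyclic graphs, for cut-set inducing frequencies ($L^\dagger\omega$ takes at most two values), and for cycles on which the increments of $L^\dagger\omega$ are symmetric about zero. It is tight for uniformly weighted complete graphs and for arbitrarily weighted graphs with no cycle longer than four. It is asymptotically exact as $\omega\to0$. These properties pass to one-connected combinations, piece by piece.

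The supplementary information (SI) below contains the precise statements and all proofs. They correspond to the SI of [1] as follows.

| Statement in [1] | Here |
|---|---|
| (G1), (G3), (C1): trees, cut-sets, symmetric cycles | Theorem 1 |
| (G2), (C2): complete graphs, short cycles | Theorem 2 |
| (G4): small frequencies | Theorem 3 |
| Patched networks | Corollary 1 |
| (C3): general cycles | Theorem 4 |

The idea of Theorem 2 is as follows. Extend the sine linearly beyond $\pm\gamma$, so that a solution always exists, and look at an edge with the largest phase difference. Flow conservation provides a path of at most three edges between its ends along which the extended sines sum to at most $\sin\gamma$. By concavity, the extended sine on the edge itself is no larger. Hence the solution never uses the extension.

Two side assertions of [1] cannot be proved as printed. The cohesive equilibrium need not be unique on the whole torus, and the edgewise ratio in (G4) need not converge on edges with nearly zero flow. Remark 2 and Theorem 3 give correct forms, and Example 1 gives counterexamples.

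## Discussion and Conclusions

The proof needs no cycle feasibility criterion, no enumeration of sign patterns, and no theorem from the synchronization literature. Beyond calculus and linear algebra, it uses the inverse function theorem and the principle of linearized stability.

It also explains the length four. The concavity inequality has three terms, and a three-edge path closes into a four-cycle. The result therefore extends at no cost to graphs with overlapping short cycles, such as $K_4$ and $K_{2,m}$ with arbitrary weights. Theorem 4 shows that any longer cycle permits a counterexample. We make no claim about the statistical findings of [1].

---

# Supplementary Information

## 1. Introduction

Section 2 puts the equilibrium equations in a convenient form. Section 3 proves two lemmas and then treats the specific networks.

### Preliminaries and Notation

For a node vector $x$, write $x_{ij}=x_i-x_j$. Throughout, $G$ is connected, $\omega\in\mathbf 1^\perp$, and

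$$
u=L^\dagger\omega,\qquad \rho=\|u\|_{\mathcal E,\infty}.
$$

Thus $\omega_i=\sum_j a_{ij}u_{ij}$, and (2) reads $\rho\le\sin\gamma$. Unless stated otherwise, $\gamma\in[0,\pi/2)$. The compact set $\bar\Delta_G(\gamma)\subset\mathbb T^n$ consists of the states with geodesic distance at most $\gamma$ across every edge. Nodes of a cycle are numbered consecutively, modulo its length.

## 2. Equilibria and Patched Networks

A state $\theta$ is an equilibrium of (1) exactly when the antisymmetric array $f_{ij}=\sin\theta_{ij}-u_{ij}$ satisfies

$$
\sum_j a_{ij}f_{ij}=0\qquad\text{for all } i. \tag{3}
$$

For any antisymmetric $f$, summing (3) over a node set $S$ cancels the internal edges and leaves

$$
\sum_{k\in S,\ l\notin S}a_{kl}f_{kl}=0. \tag{4}
$$

A *patched network*, or one-connected combination, is a network whose edges are partitioned into connected subgraphs, the *pieces*, so that every cycle lies in one piece. The connecting edges in the definition of [1] count as acyclic pieces. A piece $H$ with Laplacian $L_H$ carries the frequencies $L_H(u|_H)$. These are its own frequencies adjusted for the flow it exchanges with the other pieces.

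## 3. Mathematical Analysis of Synchronization

### A Convex Approach to Synchronization

The first lemma is standard. It reduces synchronization to the existence of an equilibrium.

**Lemma 1 (Stability).** *Every equilibrium of (1) in $\bar\Delta_G(\gamma)$ is locally exponentially stable modulo rotation.*

**Proof.** The linearization is $M\ddot z+D\dot z+Qz=0$. Here $M$ and $D$ are diagonal, and $Q$ is the Laplacian with the positive edge weights $a_{ij}\cos\theta_{ij}$. For a mode $e^{\mu t}w$ with $w\neq0$ and $\mu\ne0$, multiply by $w^*/\mu$ and take real parts:

$$
\bigl(w^*Mw+|\mu|^{-2}w^*Qw\bigr)\operatorname{Re}\mu=-w^*Dw<0.
$$

Hence $\operatorname{Re}\mu<0$. For $\mu=0$ we get $Qw=0$, so $w$ is a multiple of $\mathbf 1$, the direction of rotation. This eigenvalue is algebraically simple: a solution $t\mathbf 1+w$ would require $D\mathbf 1+Qw=0$, and so $\mathbf 1^TD\mathbf 1=0$. Modulo rotation, all eigenvalues therefore have negative real part. ∎

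Define the *extended sine*

$$
\varphi(t)=\int_0^t\cos\bigl(\min\{|\tau|,\gamma\}\bigr)\,d\tau .
$$

It is odd and equals $\sin t$ on $[-\gamma,\gamma]$. Its derivative is at least $\cos\gamma>0$ and is nonincreasing in $|t|$.

**Lemma 2 (Properties of the extended sine).**

1) **Solvability:** *There is $\theta\in\mathbb R^n$, unique up to adding a constant, such that (3) holds for*
$$f_{ij}=\varphi(\theta_{ij})-u_{ij}. \tag{5}$$

2) **Three-term inequality:** *If $d=x+y+z$ and $x,y,z\le d$, then*
$$\varphi(d)\le\varphi(x)+\varphi(y)+\varphi(z). \tag{6}$$

**Proof.** *Statement 1):* The equations describe the critical points of

$$
E(\theta)=\sum_{\{i,j\}\in\mathcal E}a_{ij}\int_0^{\theta_{ij}}\varphi(t)\,dt-\omega^T\theta .
$$

This function is unchanged by adding a constant to $\theta$, and its Hessian dominates $(\cos\gamma)L$. It is thus strongly convex on $\mathbf 1^\perp$ and has exactly one critical point there, its minimizer.

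*Statement 2):* Order the numbers so that $x\ge y\ge z$. The intervals $[-z,y]$ and $[x,d]$ have the same length $d-x\ge0$, and the first lies in $[-x,x]$. Therefore

$$
\varphi(y)+\varphi(z)=\int_{-z}^{y}\varphi'\ \ge\ \int_x^d\varphi'=\varphi(d)-\varphi(x).\qquad∎
$$

### Synchronization of Specific Networks

**Theorem 1 (Exact cases).** *Suppose that one of the following holds:*

- **(G1)** *$G$ is acyclic;*
- **(G3)** *$u$ takes at most two values, that is, $\omega\in L\{\Omega_1,\Omega_2\}^n$ for some reals $\Omega_1,\Omega_2$;*
- **(C1)** *$G$ is a cycle, and the multiset of the numbers $u_{k,k+1}$ is symmetric about zero.*

*Then the network is $\gamma$-synchronizing if and only if (2) holds. In that case a stable equilibrium is given by $\theta_{ij}=\arcsin u_{ij}$ on every edge.*

**Proof.** *Sufficiency:* In each case, the nonzero increments of $u$ around any cycle cancel in pairs. So do their arcsines. Hence there is $\theta\in\mathbb R^n$ with $\theta_{ij}=\arcsin u_{ij}\in[-\gamma,\gamma]$ on every edge. It solves (3) term by term, and Lemma 1 applies.

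*Necessity:* We may assume $\rho>0$. There is a nonempty proper node set $S$ with $u_{kl}=\rho$ on every edge from $k\in S$ to $l\notin S$:

- For (G1), take the appropriate side of an edge attaining $\rho$.
- For (G3), take the nodes where $u$ has its larger value.
- For (C1), take the arc $\{p+1,\dots,q\}$, where $u_{p,p+1}=-\rho$ and $u_{q,q+1}=\rho$.

At an equilibrium in $\bar\Delta_G(\gamma)$, identity (4) expresses $\rho$ as a weighted mean of numbers $\sin\theta_{kl}\le\sin\gamma$. ∎

In particular, if the two values in (G3) differ by $\sin\gamma$, the phase distance is $\gamma$ on the edges of the cut and zero on all others.

**Theorem 2 (Tight cases).** *Suppose that one of the following holds:*

- **(G2)** *$G$ is complete and uniformly weighted;*
- **(C2)** *$G$ has arbitrary weights and no cycle longer than four.*

*Then (2) implies that the network is $\gamma$-synchronizing. Moreover, for every compact interval $\Omega$, the network is $\gamma$-synchronizing for all $\omega\in L\Omega^n$ if and only if all these $\omega$ satisfy (2).*

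**Proof.** *Sufficiency:* Take $\theta$ and $f$ from Lemma 2, and choose an edge with $\theta_{ij}=d:=\|\theta\|_{\mathcal E,\infty}$. We claim that some path $P$ from $i$ to $j$ has at most three edges and satisfies $\sum_{(k,l)\in P}f_{kl}\le0$.

In case (G2), equation (3) gives $\sum_k(f_{ik}+f_{kj})=0$, so some term is nonpositive. Take the path $i,k,j$, or the edge itself if $k\in\{i,j\}$.

In case (C2), let $S$ be the set of nodes reachable from $i$ along edges $(k,l)$ with $f_{kl}\le0$. Every edge leaving $S$ has $f_{kl}>0$, so by (4) there is no such edge. Hence $j\in S$. A simple path of this kind from $i$ to $j$ either is the edge $\{i,j\}$ or forms a cycle with it, so it has at most three edges.

The increments $\theta_{kl}$ along $P$ sum to $d$, and each is at most $d$. Apply (6), padding with zeros if necessary:

$$
\boxed{\ \varphi(d)\le\sum_{(k,l)\in P}\varphi(\theta_{kl})\le\sum_{(k,l)\in P}u_{kl}=u_{ij}\le\sin\gamma=\varphi(\gamma).\ } \tag{7}
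$$

Thus $d\le\gamma$. On every edge $\varphi(\theta_{kl})=\sin\theta_{kl}$, so $\theta$ is an equilibrium in $\bar\Delta_G(\gamma)$. It is stable by Lemma 1.

*Worst-case necessity:* For $\omega=Lv$ with $v\in\Omega^n$, we have $\rho=\|v\|_{\mathcal E,\infty}$. This is at most the length of $\Omega$, with equality when the values of $v$ are exactly the endpoints of $\Omega$. If the network with such a $v$ is $\gamma$-synchronizing, case (G3) bounds that length by $\sin\gamma$. ∎

**Remark 1 (Complete bipartite graphs).** Estimate (7) also holds for walks. On a uniformly weighted complete bipartite graph with sides $X\ni i$ and $Y\ni j$, the numbers $f_{il}+f_{lk}+f_{kj}$ sum to zero over $l\in Y$ and $k\in X$. One of them is nonpositive, so Theorem 2 holds for these graphs too.

**Theorem 3 (Small frequencies).** *For every connected weighted graph there are $\varepsilon,C>0$ with the following property. If $\rho\le\varepsilon$, there is a stable equilibrium $\theta\in\mathbb R^n$ with*

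$$
|\theta_{ij}-\arcsin u_{ij}|\le C\rho^3\qquad\text{on every edge.} \tag{8}
$$

*Consequently:*

1) *For fixed $\gamma$ and all sufficiently small $\omega$, the network is $\gamma$-synchronizing if and only if (2) holds.*

2) *As $\omega\to0$ with $\omega\neq0$, we have $\|\theta\|_{\mathcal E,\infty}/\arcsin\rho\to1$. Also $\theta_{ij}/\arcsin u_{ij}\to1$ on every edge with $\rho^3=o(|u_{ij}|)$. Along a ray, this includes every edge on which the ratio is defined.*

**Proof.** The smooth map $F(\theta)=L^\dagger\bigl(\sum_ja_{ij}\sin\theta_{ij}\bigr)_{i}$ sends $\mathbf 1^\perp$ to itself, and the solutions of $F(\theta)=u$ are equilibria. Since $F(\theta)=\theta+O(\|\theta\|^3)$, the inverse function theorem gives a solution $\theta=u+O(\|u\|^3)$ for small $u$. It is stable by Lemma 1. Now (8) follows because $\|\cdot\|_{\mathcal E,\infty}$ is a norm on $\mathbf 1^\perp$ and $\arcsin t=t+O(t^3)$.

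Statement 2) is immediate from (8). In statement 1), both properties hold for small $\omega$ if $\gamma>0$, and both are equivalent to $\omega=0$ if $\gamma=0$. ∎

**Corollary 1 (Patched networks).** *A patched network is $\gamma$-synchronizing if and only if every piece is. It satisfies (2) if and only if every piece does.*

*In particular, suppose each piece is covered by Theorem 1, Theorem 2, or statement 1) of Theorem 3. Then (2) is sufficient. It is also necessary, in the worst-case sense on the pieces covered by Theorem 2 and without qualification on the others.*

**Proof.** The linear solution on a piece $H$ is $u|_H$ up to a constant. This proves the assertion about (2).

Order the pieces so that each one after the first meets the union of its predecessors. It meets that union in just one node, since otherwise some cycle would use edges of both. By induction, it suffices to consider two subgraphs with one common node.

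Given equilibria of the two subgraphs, rotate one so that they agree at the common node, and add their equations (3). Conversely, an equilibrium of the union satisfies each subgraph's equations away from the common node. The remaining equation follows because the left sides of (3) sum to zero on each subgraph. Neither operation changes a phase distance across an edge, and Lemma 1 gives stability. ∎

This completes the proof of the analytical result. The next theorem recovers statement (C3) of [1] and extends its counterexample to all graphs containing a long cycle.

**Theorem 4 (Long cycles).**

1) **Sufficient condition:** *A cycle with smallest weight $a_{\min}$ and largest weight $a_{\max}$ is $\gamma$-synchronizing if*
$$\rho\le\frac{a_{\min}}{a_{\min}+a_{\max}}\,\sin\gamma .$$

2) **Failure of (2):** *Let $G$ contain a cycle of length $m\ge5$, and let $\gamma\in(0,\pi/2]$. There are positive edge weights and frequencies with $\rho<\sin\gamma$ for which $\bar\Delta_G(\gamma)$ contains no equilibrium.*

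*Hence, for $\gamma\in(0,\pi/2)$, condition (2) is sufficient for all weights and frequencies on $G$ if and only if $G$ has no cycle longer than four.*

**Proof.** *Statement 1):* Take $\theta$ and $f$ from Lemma 2. By (3), the number $\lambda=a_{k,k+1}f_{k,k+1}$ does not depend on $k$. The increments $\theta_{k,k+1}$ sum to zero, so one is nonpositive and one is nonnegative. Evaluating (5) on those edges gives $|\lambda|\le a_{\max}\rho$. On every edge, therefore,

$$
|\varphi(\theta_{k,k+1})|\le\rho+\rho\,a_{\max}/a_{\min}\le\sin\gamma .
$$

So $\theta$ is an equilibrium in $\bar\Delta_G(\gamma)$, and it is stable by Lemma 1.

*Statement 2):* Number the cycle $1,\dots,m$ and put $s=\sin\gamma$. Let $v$ vanish at node $1$ and off the cycle, with increments

$$
(v_{k,k+1})_{k=1}^m=s\Bigl(-1,\ 1,\ -1,\ \tfrac1{m-3},\dots,\tfrac1{m-3}\Bigr).
$$

All entries of $v$ lie in $[0,s]$. Give the edges of the cycle weight $1$ and all other edges weight $\delta\in(0,1)$. Set $\omega=(1-\delta)Lv$, so that $\rho=(1-\delta)s<s$.

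Suppose equilibria in $\bar\Delta_G(\gamma)$ exist along a sequence $\delta\to0$. By compactness they have a limit point $\theta$. By (3), it satisfies $\sin\theta_{k,k+1}=v_{k,k+1}+\lambda$ for a constant $\lambda$. Both $s$ and $-s$ occur among the increments of $v$, and the sines lie in $[-s,s]$, so $\lambda=0$. The signed phase differences around the cycle then sum to

$$
-\gamma+(m-3)\arcsin\frac{s}{m-3}.
$$

Since $m-3\ge2$ and arcsine is strictly convex on $[0,1]$, this number lies in $(-\gamma,0)$. But it must be a multiple of $2\pi$, a contradiction.

The final assertion follows from statement 2) and Theorem 2. ∎

**Remark 2 (Uniqueness).** Say that a state in $\bar\Delta_G(\gamma)$ has *zero winding* if its signed edge differences, taken in $[-\gamma,\gamma]$, sum to zero around every cycle. Such a state lifts to a real vector with $\|\theta\|_{\mathcal E,\infty}\le\gamma$. By Lemma 2, at most one zero-winding equilibrium exists up to rotation, as is known from [13]. The equilibria constructed above have zero winding.

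Around a cycle of length at most four, the sum is a multiple of $2\pi$ of modulus at most $4\gamma<2\pi$, so it vanishes. Uniqueness therefore holds in all of $\bar\Delta_G(\gamma)$ whenever such cycles span the cycle space. This covers trees, both cases of Theorem 2, and their one-connected combinations.

**Example 1 (Why the qualifications are needed).** All weights below equal one.

*Tightness cannot be replaced by exactness.* On a triangle with $\gamma>0$, choose $\omega$ so that $(\gamma/2,0,-\gamma/2)$ is an equilibrium. Then $\rho=\frac23\bigl(\sin\gamma+\sin\frac\gamma2\bigr)>\sin\gamma$. For complete graphs and short cycles, necessity in the summary statement of [1] must therefore be read in the worst-case sense used in its SI.

*Uniqueness can fail on the torus.* On a five-cycle with $\omega=0$ and $\gamma\ge2\pi/5$, both $\theta_k=0$ and $\theta_k=2\pi k/5$ are equilibria in $\bar\Delta_G(\gamma)$. This well-known example [14] contradicts the unrestricted uniqueness claim in Lemma 2 of the SI of [1].

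*The edgewise ratio can diverge.* On a four-cycle, let $u$ have increments $(2t,-t,-t-t^4,t^4)$. The equilibrium of Theorem 3 satisfies $\sin\theta_{k,k+1}=u_{k,k+1}+\lambda$ with $\lambda=O(t^3)$. Summing the arcsines gives $4\lambda+t^3+O(t^5)=0$. On the last edge, $\theta_{41}/\arcsin u_{41}\sim-1/(4t)$ as $t\to0$, contrary to the unrestricted limit in (G4) of [1].
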